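\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{A Midpoint Proof of Consistent Opponent Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent who repeatedly faces the same opponent would like to learn that opponent's strategy, even when much of each play stays hidden. Ganzfried proved that the Bayesian posterior over sequence-form strategies, and its mode, converge to the true strategy if the agent keeps gathering informative observations. We give a simpler proof of the full result. It rests on one elementary inequality, which compares the posterior density at a strategy with the density halfway between that strategy and the truth. Evaluating the inequality at a mode shows that the modes converge, and integrating it shows that the posterior concentrates. The proof needs no limiting likelihood, no lower bound on prior mass, and no special treatment of the boundary. A variant shows that the informative strategies need only be played infinitely often.
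\end{abstract}

\section{Introduction}
\label{se:intro}
A player who can predict an opponent's mistakes can often earn much more than an equilibrium strategy would. If the opponent's strategy is fixed and the game has perfect information, it can be learned by counting actions at each decision node. With imperfect information such counts are unavailable. A poker player who folds does not show their cards, so we do not learn at which information set the decision was made.

The Bayesian approach places a prior on the opponent's strategy and conditions on whatever is observed~\cite{Southey05}. Ganzfried~\cite{Ganzfried25} showed that approximating the posterior with a fixed sample of strategies can lead to the wrong limit, and proposed maximizing the exact posterior density in the sequence form. The main theorem of that paper (its Proposition~4) assumes that some set of our pure strategies identifies the opponent, and that each strategy in the set is played a positive fraction of the time. It concludes that the posterior concentrates at the true strategy and that maximum a posteriori (MAP) estimates converge to it. Our play may be adaptive, and the true strategy may lie on the boundary of the strategy polytope.

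The original proof studies the limit of the normalized log-likelihood. Under adaptive play this limit need not exist, so the proof extracts subsequences along which it does, and identifies the maximizer of each limit using Kullback--Leibler divergence. Logarithms can be infinite on the boundary, so it combines uniform convergence in the interior with a semicontinuity argument. The prior can vanish at the truth, so it also constructs an interior neighborhood on which both prior and likelihood are large enough.

All of these steps can be dropped by comparing a strategy $\y$ with the midpoint $(\y+\y^*)/2$, where $\y^*$ is the truth. No probability is more than twice as large at $\y$ as at the midpoint, so the comparison involves only bounded quantities. The midpoint map also shrinks volume by a constant factor, so a comparison of densities is at once a comparison of posterior masses. Both devices have been used in other settings, and we credit them in Section~\ref{se:related}. Section~\ref{se:model} recalls the setting and Section~\ref{se:proof} contains the entire proof. Section~\ref{se:weaker} gives an extension on which that proof does not depend.

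\section{Opponent model}
\label{se:model}
Consider a finite two-player extensive-form game with perfect recall, in which we are player $i$. In the sequence form~\cite{Koller94}, the opponent's strategy is a \emph{realization plan} $\y$, whose entry $y_r$ is the product of the opponent's action probabilities along the action sequence $r$. These plans form a compact convex polytope
\[
\M=\{\y:\mathbf{F}\y=\mathbf{f},\ \y\geq\mathbf{0}\}.
\]
The equations give the empty sequence weight 1 and divide the weight entering each information set among its actions. Let $d$ be the dimension of $\M$. Densities and integrals refer to Lebesgue measure on its affine hull. The prior density is
\[
\pi(\y)\propto\prod_r y_r^{\alpha_r-1},\qquad \alpha_r\geq1,
\]
with $0^0=1$, and we put $a=\sum_r(\alpha_r-1)$.

Let $S_i$ be our finite set of pure strategies. Each play ends at a leaf, which determines our observation. Write $P_s(\y)$ for the distribution of the observation when $s\in S_i$ is played against $\y$, and $p_s(o\mid\y)$ for the probability of observation $o$. A leaf compatible with $s$ is reached with probability $y_r$ times a product of chance probabilities, where $r$ is the opponent's sequence leading to it. Summing over leaves shows that $p_s(o\mid\y)$ is a linear function of $\y$ with nonnegative coefficients.

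The opponent follows a fixed plan $\y^*\in\M$. In iteration $t$ we choose $s_t\in S_i$, using past observations and our own randomness. Given the past and this choice, the observation $o_t$ has distribution $P_{s_t}(\y^*)$. Among the first $T$ iterations, let $N_s(T)$ count those with $s_t=s$, and let $N_{s,o}(T)$ count those with $(s_t,o_t)=(s,o)$. Our selection rule contributes no factor depending on $\y$ to the likelihood, so the posterior $\Pi_T$ has density
\begin{equation}
\label{eq:posterior}
\pi_T(\y)\propto\pi(\y)\prod_{s,o}p_s(o\mid\y)^{N_{s,o}(T)}.
\end{equation}
Almost surely every observed pair has $p_s(o\mid\y^*)>0$. The right side of~(\ref{eq:posterior}) is then continuous and positive at every fully mixed plan, so it can be normalized. A \emph{MAP estimate} at time $T$ is any global maximizer of $\pi_T$ on $\M$.

\begin{definition}
For $\epsilon>0$, let $C_\epsilon=\{\y\in\M:\|\y-\y^*\|\geq\epsilon\}$. The posterior concentrates at $\y^*$ if $\Pi_T(C_\epsilon)\to0$ for every $\epsilon>0$.
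\end{definition}

\section{Proof of consistency}
\label{se:proof}
Define the sampling errors and the total variation distances
\[
D_{s,o}(T)=N_{s,o}(T)-N_s(T)\,p_s(o\mid\y^*),
\qquad
v_s(\y)=\frac12\sum_o\bigl|p_s(o\mid\y)-p_s(o\mid\y^*)\bigr|,
\]
and let $E_T=\sum_{s,o}|D_{s,o}(T)|$. The following inequality is deterministic.

\begin{proposition}[Midpoint Inequality]
\label{pr:midpoint}
For every $T$ and every $\y\in\M$,
\[
\pi_T(\y)\leq 2^a\exp\Bigl(E_T-\sum_sN_s(T)\,v_s(\y)^2\Bigr)\,
\pi_T\Bigl(\frac{\y+\y^*}{2}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $\m=(\y+\y^*)/2\in\M$. Since $p_s(o\mid\m)$ is the average of the nonnegative numbers $p_s(o\mid\y)$ and $p_s(o\mid\y^*)$, there is $u_{s,o}\in[-1,1]$ with
\begin{equation}
\label{eq:u}
p_s(o\mid\y)=(1+u_{s,o})\,p_s(o\mid\m),
\qquad
p_s(o\mid\y^*)=(1-u_{s,o})\,p_s(o\mid\m).
\end{equation}
Summing the first equation over $o$ gives $\sum_op_s(o\mid\m)\,u_{s,o}=0$. The second equation and the Cauchy--Schwarz inequality then give
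\begin{equation}
\label{eq:drift}
\sum_op_s(o\mid\y^*)\,u_{s,o}
=-\sum_op_s(o\mid\m)\,u_{s,o}^2
\leq-\Bigl(\sum_op_s(o\mid\m)\,|u_{s,o}|\Bigr)^2
=-v_s(\y)^2.
\end{equation}
In~(\ref{eq:posterior}), use $y_r\leq2m_r$ for the prior and $0\leq1+u_{s,o}\leq e^{u_{s,o}}$ for the likelihood. This yields
\[
\pi_T(\y)\leq2^a\exp\Bigl(\sum_{s,o}N_{s,o}(T)\,u_{s,o}\Bigr)\,\pi_T(\m).
\]
Now substitute $N_{s,o}(T)=D_{s,o}(T)+N_s(T)\,p_s(o\mid\y^*)$. By $|u_{s,o}|\leq1$ and~(\ref{eq:drift}), the exponent is at most $E_T-\sum_sN_s(T)\,v_s(\y)^2$.
\end{proof}

\begin{proposition}[Consistency under Persistent Excitation~\cite{Ganzfried25}]
\label{pr:consistency}
Let $\y^*$ be any point of $\M$. Suppose that some $S_0\subseteq S_i$ has the following two properties:
\begin{enumerate}
\item The distributions $(P_s(\y))_{s\in S_0}$ determine $\y\in\M$ uniquely.
\item Almost surely, $\liminf_{T\to\infty}N_s(T)/T>0$ for all $s\in S_0$.
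\end{enumerate}
Then, almost surely, the posterior concentrates at $\y^*$ and every sequence of MAP estimates converges to $\y^*$.
\end{proposition}

\begin{proof}
The increments $\mathbf{1}\{s_t=s\}\bigl(\mathbf{1}\{o_t=o\}-p_s(o\mid\y^*)\bigr)$ of $D_{s,o}$ lie in $[-1,1]$ and have mean zero given the past. By the strong law of large numbers for such increments, $E_T/T\to0$ almost surely.\footnote{The original proof starts from the same strong law. Here is its classical proof, for $D=D_{s,o}$. The increments are uncorrelated, so $\mathbb{E}[D(T)^2]\leq T$. Hence $\sum_k(D(k^2)/k^2)^2$ has finite expectation, and $D(k^2)/k^2\to0$ almost surely. Finally, $|D(T)-D(k^2)|\leq2k$ for $k^2\leq T<(k+1)^2$.} Fix a sample path on which this limit and property~2 hold, and choose $c>0$ with $N_s(T)\geq cT$ for all $s\in S_0$ and all large $T$.

Let $\epsilon>0$. By property~1, the continuous function $\sum_{s\in S_0}v_s^2$ is positive on the compact set $C_\epsilon$, so it is at least some $\delta>0$ there. For all large $T$, Proposition~\ref{pr:midpoint} gives
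\begin{equation}
\label{eq:compare}
\pi_T(\y)\leq\kappa_T\,\pi_T\Bigl(\frac{\y+\y^*}{2}\Bigr)
\quad\text{for all }\y\in C_\epsilon,
\qquad\text{where }\kappa_T=2^ae^{E_T-c\delta T}\to0.
\end{equation}
The maximum of $\pi_T$ is positive, so once $\kappa_T<1$ no point of $C_\epsilon$ can attain it. This proves convergence of the MAP estimates. The map $\y\mapsto(\y+\y^*)/2$ sends $\M$ into itself and multiplies volume by $2^{-d}$, so integrating~(\ref{eq:compare}) over $C_\epsilon$ gives
\[
\Pi_T(C_\epsilon)\leq2^d\kappa_T\,\Pi_T(\M)=2^d\kappa_T\to0.\qedhere
\]
\end{proof}

The last bound also shows that the posterior mass of $C_\epsilon$ decays exponentially in $T$. We never divided by a probability or by the prior density, which is why the boundary of $\M$ required no attention.

\section{Weaker excitation}
\label{se:weaker}
Playing informative strategies a positive fraction of the time can be costly, since they need not be best responses. A local version of the same comparison shows that any frequency will do, as long as they are played infinitely often. The midpoint map no longer suffices, because the sampling error from a frequently played strategy may exceed all the evidence from a rare one. We replace it, near each point, by the translation that carries that point to its midpoint.

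\begin{proposition}[Consistency under Minimal Excitation]
\label{pr:minimal}
Let $S_\infty$ be the random set of strategies that are selected infinitely often, and let
\[
\M_\infty=\{\y\in\M:P_s(\y)=P_s(\y^*)\text{ for all }s\in S_\infty\}.
\]
The following statements hold almost surely.
\begin{enumerate}
\item If $\M_\infty=\{\y^*\}$, the posterior concentrates at $\y^*$ and every sequence of MAP estimates converges to $\y^*$.
\item Otherwise, the posterior does not concentrate at $\y^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
For each $s$ and $o$, the sums
\[
\sum_{t\leq T:\,s_t=s}\frac{\mathbf{1}\{o_t=o\}-p_s(o\mid\y^*)}{N_s(t)}
\]
form a martingale with second moments at most $\sum_kk^{-2}$. A martingale with bounded second moments converges almost surely, and Kronecker's lemma says that convergence of $\sum_kx_k/k$ implies $(x_1+\dots+x_k)/k\to0$ (see~\cite[Chapter~12]{Williams91} for both). Thus almost surely $D_{s,o}(T)/N_s(T)\to0$ for all $s\in S_\infty$ and all $o$. Fix such a sample path. Let $n$ be the finite number of iterations with $s_t\notin S_\infty$, and let $K=3^{a+n}$.

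Given $\z,\z'\in\M$, put $\h=(\z'-\z)/2$ and $U=\{\y\in\M:\y\geq\frac34\z\}$. The set $U$ is a neighborhood of $\z$ in $\M$. For $\y\in U$ we have $\y+\h\geq\y-\z/2\geq\y/3$, and $\mathbf{F}\h=\mathbf{0}$, so $\y+\h\in\M$. We record two facts about the factors in~(\ref{eq:posterior}).
\begin{enumerate}
\item[(a)] The product of the prior and the factors with $s\notin S_\infty$ is at most $K$ times as large at $\y$ as at $\y+\h$. This follows from $\y\leq3(\y+\h)$ and the nonnegative coefficients of $p_s(o\mid\cdot)$.
\item[(b)] If $P_s(\z)=P_s(\z')$, then $P_s(\y)=P_s(\y+\h)$ by linearity.
\end{enumerate}

For statement~1, take any $\z\neq\y^*$ and let $\z'=\y^*$. The set $S'=\{s\in S_\infty:v_s(\z)>0\}$ is nonempty. For $s\in S'$ and $\y$ near $\z$, we have $p_s(o\mid\y)=(1+u_{s,o}(\y))\,p_s(o\mid\y+\h)$, where
\[
u_{s,o}(\y)=\frac{p_s(o\mid\z)-p_s(o\mid\y^*)}{2\,p_s(o\mid\y+\h)}
\]
and we take $u_{s,o}\equiv0$ if the numerator is zero. If the numerator is nonzero, the denominator is positive at $\y=\z$. So each $u_{s,o}$ is continuous near $\z$, and the values $u_{s,o}(\z)\in[-1,1]$ satisfy~(\ref{eq:u}) and~(\ref{eq:drift}) for the point $\z$. Hence there are $\gamma>0$ and a relatively open set $V$, with $\z\in V\subseteq U$, on which $|u_{s,o}|\leq2$ and $\sum_op_s(o\mid\y^*)\,u_{s,o}\leq-\gamma$ for all $s\in S'$. Using (a), (b), and $1+u\leq e^u$, we obtain
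\[
\pi_T(\y)\leq K\exp\Bigl(\sum_{s\in S'}\Bigl[2\sum_o|D_{s,o}(T)|-\gamma N_s(T)\Bigr]\Bigr)\,\pi_T(\y+\h)
\quad\text{for all }\y\in V.
\]
The coefficient on the right tends to zero. So $V$ eventually contains no MAP estimate, and integration gives $\Pi_T(V)\to0$. Finitely many such sets $V$ cover each $C_\epsilon$, which proves statement~1.

For statement~2, take $\z=\y^*$ and $\z'\in\M_\infty\setminus\{\y^*\}$. By (a) and (b), $\pi_T(\y)\leq K\pi_T(\y+\h)$ on $U$. Choose a relatively open neighborhood $V\subseteq U$ of $\y^*$ that is disjoint from $V+\h$. Then $\Pi_T(V)\leq K(1-\Pi_T(V))$ for every $T$, so $\Pi_T(V)$ cannot tend to 1.
\end{proof}

\section{Related research}
\label{se:related}
The model, the statement of Proposition~\ref{pr:consistency}, and the use of the strong law on the counts $N_{s,o}$ are due to Ganzfried~\cite{Ganzfried25}. The proof there follows the classical pattern of Wald~\cite{Wald49} and Schwartz~\cite{Schwartz65}, which bounds the likelihood from above away from the truth and from below at or near it. Proposition~\ref{pr:midpoint} takes the place of both bounds.

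The closest subsequent work we know of is by Nguyen, Seo, and Wang~\cite[Theorem~2]{Nguyen26}. Assuming that all of the learner's sequences are explored at a positive rate, they show that any estimate whose log-likelihood is at least that of the truth, up to a sublinear error, becomes observationally equivalent to the truth. They apply this to MAP estimates through a further step that perturbs the true plan into the interior. We have not examined the proof in their appendix, but the theorem concerns only point estimates and does not assert posterior concentration. For adaptive experiments outside game theory, Pronzato~\cite{Pronzato09} gives consistency conditions for least-squares and Bernoulli maximum likelihood estimates on finite design spaces. Kujala~\cite{Kujala16} proves posterior consistency at almost every parameter, for equicontinuous log-likelihoods and experiments chosen by information gain.

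Comparing a density $p$ with the average of $p$ and the true density $p^*$ is an established technique for maximum likelihood in convex models; see Pfanzagl~\cite{Pfanzagl88}, van de Geer~\cite{vandeGeer93}, and Patilea~\cite{Patilea01}. Our $1+u_{s,o}$ is the bounded ratio $2p/(p+p^*)$ of that literature, and~(\ref{eq:drift}) is a form of the standard bound on its mean. Shrinking a simplex toward a target point and comparing volumes is the idea behind Blum and Kalai's analysis of universal portfolios~\cite{Blum99}. What we add is to apply the midpoint comparison to the whole posterior density, prior included, and then to use the same map as a change of variables. The normalizing constant then never has to be estimated, and one inequality gives both conclusions.

\section{Conclusion}
\label{se:conclusion}
We gave a short proof that sequence-form Bayesian opponent modeling is consistent under persistent excitation. It covers adaptive play, all prior parameters $\alpha_r\geq1$, and every true strategy. For a model bounded away from the truth, moving halfway toward the truth eventually multiplies the posterior density by an exponentially large factor, while volume shrinks only by $2^{-d}$. Neither the mode nor the posterior mass can therefore stay away from the truth. The local version of this argument shows that the posterior concentrates exactly when the strategies played infinitely often distinguish the true plan from all others.

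\end{document}
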